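# AN EXISTENCE CRITERION FOR COMPLETELY NON CONVEX PROBLEMS ON A CLASS OF NON DECOMPOSABLE SPACES

Claude

*Autonomous unpublished manuscript*

We minimize integral functionals with a non convex, superlinear normal integrand over functions of zero mean whose components depend on prescribed linear projections of the variable. Among the families of projections that satisfy a transversality condition, we characterize those for which every such problem on a bounded open set has a solution. A second criterion covers non linear integral constraints. Both criteria are necessary for arbitrary families. The existence theorem of Caligaris is the case of one projection on the line.

## Introduction.

Let $\Omega\subset\mathbf R^d$ be measurable, let $f:\Omega\times\mathbf R^n\to\mathbf R\cup\{+\infty\}$ be a normal integrand, and put $I_f(x)=\int_\Omega f(y,x(y))\,dy$. We study the problem

$$\text{Minimize }\{I_f(x):x\in\mathcal N_0\}\tag{1}$$

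on a non decomposable space $\mathcal N_0$, with no convexity of $f$. Caligaris [1, Theorem 6] solved it for the integrable functions of zero mean on $[0,1]$, assuming that $f$ is superlinear and $f^{**}$ is finite.

We keep the zero mean and add a restriction which in general has infinite codimension. Fix subspaces $W_1,\dots,W_k$ of $\mathbf R^d$, with orthogonal projections $P_j$, and let $n=n_1+\dots+n_k$. Define

$$\mathcal N=\{x\in L^1(\Omega,\mathbf R^n):\ x(y)=(u_1(P_1y),\dots,u_k(P_ky)),\ \ u_j:W_j\to\mathbf R^{n_j}\text{ Borel}\},$$

$$\mathcal N_0=\Big\{x\in\mathcal N:\int_\Omega x=0\Big\}.$$

The space of [1] corresponds to $k=d=1$, $W_1=\mathbf R$. For $k>1$ the minimum of $I_f$ can exceed that of $I_{f^{**}}$, and oscillations of different components can resonate. The decisive object is the subspace

$$C=\bigcap_{\eta\in\mathbf R^d\setminus\{0\}}\ \sum_{j:\ \eta\notin W_j}W_j ,$$

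which we call the *core*. An empty sum is $\{0\}$, so $C=\{0\}$ in the case of [1].

Let $\Omega$ be bounded, open and non empty, and assume the transversality condition (T.C.) stated below. It holds for all families of lines, all families of coordinate subspaces, and all families with $k\le3$. We prove in Theorem 9 that:

- problem (1) is solvable for all $n_j$ and all superlinear $f$ exactly when $C\cap W_j=\{0\}$ for every $j$;
- all feasible problems on $\mathcal N$ with finitely many integral constraints of lower growth are solvable exactly when $C=\{0\}$.

Sufficiency holds on every measurable $\Omega$, and necessity holds without (T.C.).

We first describe oscillating sequences for pairwise transversal subspaces. We then replace oscillations by independent random parameters, each used only by components which share a variable. Lyapunov's theorem removes these parameters one at a time.

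## Some notations and preliminaries.

A normal integrand is $\mathcal L\otimes\mathcal B$-measurable and lower semicontinuous in its second variable. After a change on a null set of $y$ it is Borel. The growth conditions of [1] can be written as

$$(M.B.G.C.)\qquad \exists a>0\ \ \exists\gamma\in L^1(\Omega):\quad f(y,v)\ge a|v|-\gamma(y),$$

$$(B.G.C.)\qquad \forall a>0\ \ \exists\gamma\in L^1(\Omega):\quad f(y,v)\ge a|v|-\gamma(y).$$

A normal integrand $f'$ is *subordinate* to $f$ if for every $\varepsilon>0$ there is $\gamma_\varepsilon\in L^1(\Omega)$ with $f'\ge-\varepsilon f-\gamma_\varepsilon$. Under (B.G.C.) all linear functions of $v$ are subordinate to $f$.

For $E\subset\{1,\dots,k\}$ we write $W_E=\sum_{j\in E}W_j$, with projection $P_E$. We put $J(\eta)=\{j:\eta\in W_j\}$. The transversality condition is the following.

**(T.C.)** *Up to an invertible linear map, $\mathbf R^d=\mathbf R^q\times Y$ and $W_j=\mathbf R^{A_j}\times Y_j$, where $A_j\subset\{1,\dots,q\}$ and any two of the subspaces $Y_j\subset Y$ coincide or meet only in $0$.*

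The linear map amounts to a change of the variable $y$, so we take it to be the identity. For $k\le3$ the condition follows from the classification of triples of subspaces [2]: an indecomposable triple is one dimensional, or consists of three lines in a plane.

For a compact metric space $K$, a *Young measure* is a measurable family $\rho=(\rho_y)$ of probabilities on $K$, indexed by a euclidean space. Convergence is tested on $\varphi(y)\psi(v)$ with $\varphi\in L^1$, $\psi\in C(K)$. Young measures form a compact metrizable convex set. The functional $\langle F,\rho\rangle=\iint F\,d\rho_y\,dy$ is lower semicontinuous for every normal $F\ge0$, see [3]. Maps $u^\nu$ *generate* $\rho$ if $\delta_{u^\nu}\to\rho$.

Given compact metric spaces $K_1,\dots,K_k$, a *profile* is a family of Borel maps $u_j:W_j\to K_j$. We identify it with $y\mapsto(u_j(P_jy))_j$. Profiles form a Polish space under local convergence in measure. We denote by $Z$ the closure of the set of all $\delta_u$, with $u$ a profile, and by $\rho^E$ the marginal of $\rho$ on $\prod_{j\in E}K_j$.

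We use three standard facts without comment. Selections of Borel relations can be made measurably (Jankov–von Neumann). A probability kernel is the law of a Borel function of its parameter and of an independent Gaussian variable. A measurable family of measurable functions has a jointly measurable version.

A *nilmanifold* is a quotient $X=G/\Gamma$, where $G$ is a connected, simply connected nilpotent Lie group and $\Gamma$ is discrete and cocompact. A *character* is a continuous homomorphism $\chi:G\to\mathbf R$ with $\chi(\Gamma)\subset\mathbf Z$. There are countably many characters. A map $g$ from a euclidean space to $G$ is *polynomial of degree at most $D$* if $\log g$ is. A *nilorbit* is a sequence of maps $z^\nu(s)=g^\nu(s)\Gamma$ into a fixed nilmanifold, with $g^\nu$ polynomial of bounded degree.

We need four published results.

**(A)** (Green, Tao and Ziegler [4, Conjecture 1.2 and Theorem 1.3].) Given $\ell\ge2$ and $\delta>0$, there are a nilmanifold $G/\Gamma$ and $c,L>0$ with the following property. Suppose that $\beta:\mathbf Z\to[-1,1]$ vanishes outside $\{1,\dots,M\}$ and
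$$\sum_{i\in\mathbf Z,\,h\in\mathbf Z^\ell}\ \prod_{\omega\in\{0,1\}^\ell}\beta(i+\omega\cdot h)\ge\delta M^{\ell+1}.$$
Then $\sum_i\beta(i)F(a^ia_0\Gamma)\ge cM$ for some $a,a_0\in G$ and some $L$-Lipschitz $F:G/\Gamma\to[-1,1]$.

**(B)** (Green and Tao [5, Theorem 1.16].) Given $G/\Gamma$, $D$, $F\in C(G/\Gamma)$ and $\delta>0$, there are $L$ and finitely many non zero characters with the following property. Suppose that $g:\mathbf R\to G$ has degree at most $D$ and $M^{-1}\sum_{i=1}^MF(g(i)\Gamma)$ differs from the Haar integral of $F$ by more than $\delta$. Then one of these characters satisfies $\operatorname{dist}(\chi(g(1))-\chi(g(0)),\mathbf Z)\le L/M$.

**(C)** In a connected, simply connected nilpotent Lie group, the product of two connected Lie subgroups is closed. Indeed, once the group is realized by unipotent matrices, this product is an orbit of a unipotent linear action. Such orbits are closed by the Chevalley–Rosenlicht theorem [6, Theorem 3.1.4].

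**(D)** (Aldous and Hoover; see [7, Corollary 7.23].) Let $(z_{\mathbf a})_{\mathbf a\in\mathbf N^r}$ be a random array in a compact metric space, whose law is invariant under separate permutations of the $r$ indices. Then it has the law of $\big(\Phi((\xi_{B,\mathbf a|_B})_{B\subset\{1,\dots,r\}})\big)_{\mathbf a}$, where $\Phi$ is Borel and the $\xi$'s are independent and uniform on $[0,1]$.

## Oscillations along transversal subspaces.

In this section the $W_j$ are non zero and $W_i\cap W_j=\{0\}$ for $i\ne j$. We write $\operatorname{Lim}$ for the limit along a fixed free ultrafilter on $\mathbf N$.

**LEMMA 1.** *Given $\varphi\in C_c^\infty(\mathbf R^d)$ and $\delta>0$, there is $c>0$ with the following property. Let $b_j^\nu:W_j\to[-1,1]$ be Borel, with*
$$\Big|\operatorname{Lim}\int\varphi(y)\prod_jb_j^\nu(P_jy)\,dy\Big|>\delta .$$
*Then for each $j$ there are a nilorbit $z^\nu:W_j\to X$ and $F\in C_c(W_j\times X)$ such that*
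$$\int\max_zF(s,z)^2\,ds\le1,\qquad\operatorname{Lim}\int b_j^\nu(s)F(s,z^\nu(s))\,ds\ge c .$$

*Proof.* Take $j=1$. By adding null subspaces and factors equal to $1$, we may assume $\ell=k-1\ge2$. Fix $\zeta\in C_c(W_1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $P_1(\operatorname{supp}\varphi)$. Fix $\nu$ for which the integral exceeds $\delta$ in modulus, and put $b=\zeta b_1^\nu$. No constant below depends on the functions $b_j^\nu$.

*Step 1.* We show that, for some $\delta_1>0$,
$$\int_{W_1^{\ell+1}}\prod_{\omega\in\{0,1\}^\ell}b(s+\omega\cdot h)\,ds\,dh\ge\delta_1 .\tag{2}$$
Since $W_1\cap W_i=\{0\}$, there are linear maps $R_i:W_1\to W_i^\perp$ with $P_1R_i=\mathrm{id}$, for $i\ge2$. Substitute $y=y_0+\sum_{i\ge2}R_ih_i$, with integration variables $y_0\in W_1^\perp$ and $h_2$, and average over $h_3,\dots,h_k$ against a smooth bump. The integrand becomes $w(y_0,h)\,b(\sum h_i)\prod_{i\geq 2} c_i$. Here $w$ is a fixed smooth function of compact support, $|c_i|\le1$, and $c_i$ does not depend on $h_i$.

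Choose a centred cube $Q\subset W_1$ with $\operatorname{supp}\zeta\subset Q/3$, whose interior contains all $h_i$ and $\sum h_i$ on the support of $w$. Regard $Q$ as a torus and expand $w(y_0,\cdot)$ in Fourier series. The coefficients are absolutely summable, uniformly in $y_0$. Since $\ell\ge2$, each exponential can be absorbed in the $c_i$.

Now $\ell$ applications of the Cauchy–Schwarz inequality remove the $c_i$ and give (2) on the torus. As $b$ is supported in $Q/3$, the integrals on the torus and on $W_1$ agree.

*Step 2.* Identify $W_1$ affinely with $\mathbf R^m$ so that $\operatorname{supp}\zeta\subset(0,1)^m$. Approximate $b$ in $L^1$ by $b'\in C_c((0,1)^m)$ with $|b'|\le1$, and put $\beta(i)=b'(i/N)$ for $i\in\mathbf Z^m$. For large $N$ the discrete analogue of (2) for $\beta$ is at least $\frac12\delta_1N^{m(\ell+1)}$. Moreover $\|b-\beta(\lfloor N\cdot\rfloor)\|_1$ can be made as small as we wish.

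The affine map $\iota(i)=1+\sum_ei_e(2N)^{e-1}$ sends $\{0,\dots,N-1\}^m$ injectively into $\{1,\dots,(2N)^m\}$. It preserves and reflects the relations $i+i'=i''+i'''$, and hence parallelepipeds. So (A) gives a fixed $G/\Gamma$, fixed $c_1,L>0$, an $L$-Lipschitz $F_0$ with $|F_0|\le1$, and $g(s)=a^{\iota(s)}a_0$ such that
$$\sum_i\beta(i)F_0(g(i)\Gamma)\ge2c_1N^m .\tag{3}$$
We take the $L^1$ error above smaller than $c_1/2$.

*Step 3.* We return to a continuous variable by the lifting of [4, Appendix C]. Let $G_0=G_1\supset G_2\supset\cdots$ be the lower central series, with Lie algebras $\mathfrak g_i$. Let $\mathcal P$ be the group of maps $p(s)=\exp\sum_\alpha s^\alpha B_\alpha$ with $B_\alpha\in\mathfrak g_{|\alpha|}$. The subgroup $\Lambda=\{p:p(\mathbf Z^m)\subset\Gamma\}$ is discrete.

It is also cocompact. Run through the multi-indices $\alpha$ in order of increasing length, up to the step of $G$. If $p$ is the identity at all earlier ones, then $\log p(\alpha)=\Delta^\alpha\log p(0)\in\mathfrak g_{|\alpha|}$. Write $p(\alpha)=a_\alpha\gamma_\alpha$, with $a_\alpha$ in a fixed compact subset of $G_{|\alpha|}$ and $\gamma_\alpha\in\Gamma\cap G_{|\alpha|}$. Replace $p$ by $a_\alpha^{-\binom s\alpha}p\,\gamma_\alpha^{-\binom s\alpha}$. This gives the identity at $\alpha$ and leaves the earlier values unchanged. At the end $p$ is trivial, which proves cocompactness.

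Let $\tilde G=\mathcal P\rtimes\mathbf R^m$, with product $(p,s)(p',s')=(p\,p'(\cdot+s),s+s')$. This group is nilpotent. Indeed, give $s^\alpha B$, for $B\in\mathfrak g_i$ and $i\ge\max(1,|\alpha|)$, the weight $2i-|\alpha|$. Brackets add weights, derivatives raise them, and the weights are bounded. Thus $X=\tilde G/\tilde\Gamma$, with $\tilde\Gamma=\Lambda\rtimes\mathbf Z^m$, is a nilmanifold.

Fix $\vartheta\in C_c((0,1)^m)$ with $0\le\vartheta\le1$ and integral $\frac12$. With $\{s\}$ the fractional part, the formula
$$\tilde F_0((p,s)\tilde\Gamma)=\vartheta(\{s\})\,F_0(p(-\{s\})\Gamma)$$
defines a continuous function on $X$. The map $z(s)=(1,Ns)(g,0)\tilde\Gamma$ comes from a polynomial of bounded degree, and $\tilde F_0(z(s))=\vartheta(\{Ns\})F_0(g(\lfloor Ns\rfloor)\Gamma)$. By (3), $\int b\,\tilde F_0(z)\ge c_1/2$.

Finally, the Arzelà–Ascoli theorem lets us replace $F_0$, which depends on $\nu$, by its uniform limit along the ultrafilter. A fixed multiple of $\zeta(s)\tilde F_0(z)$ is the required $F$. ■

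The next lemma is a continuous form of the factorization theorem of [5].

**LEMMA 2.** *Let $g^\nu\Gamma:\mathbf R^d\to G/\Gamma$ be a nilorbit with $g^\nu(0)=1$. There is a closed connected subgroup $H$, with $H\cap\Gamma$ cocompact in $H$, such that along a subsequence $g^\nu=\varepsilon^\nu h^\nu$, where:*

- *both factors are polynomial of bounded degree, and $\varepsilon^\nu$ converges to a polynomial map $\varepsilon$;*
- *$h^\nu$ has values in $H$, and $h^\nu\Gamma$ generates the Young measure constantly equal to the Haar measure $\mu_H$ of $H\Gamma/\Gamma$.*

*In particular this subsequence of $g^\nu\Gamma$ generates $\varepsilon(y)\mu_H$.*

*Proof.* We use induction on $\dim G$. Suppose that for some character $\chi\ne0$ a subsequence of the polynomials $\chi\circ g^\nu$ converges. Choose $B$ with $\chi(\exp B)=1$. Then $\exp(-(\chi\circ g^\nu)B)\,g^\nu$ has values in $\ker\chi$. Since $\chi(\Gamma)$ is discrete, $\Gamma\cap\ker\chi$ is cocompact in $\ker\chi$, and the inductive hypothesis applies.

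Otherwise $\|\chi\circ g^\nu\|\to\infty$ for all $\chi\ne0$. Along a subsequence the normalized polynomials converge to polynomials $q_\chi$, which are non zero and vanish at $0$. Choose $e\in\mathbf R^d$ with $\partial_eq_\chi\not\equiv0$ for all $\chi\neq0$. Then, for almost every $y$, $|\partial_e(\chi\circ g^\nu)(y)|\to\infty$ for all $\chi\neq0$.

Fix such a $y$, and fix $\tau,\delta>0$ and $F\in C(G/\Gamma)$. Apply (B) to $i\mapsto g^\nu(y+i\tau e/M)$ and let $M\to\infty$. If $\int_0^1F(g^\nu(y+\sigma\tau e)\Gamma)\,d\sigma$ differs from $\int F$ by more than $\delta$, we get $\tau|\partial_e(\chi\circ g^\nu)(y)|\le L$ for one of finitely many $\chi$. Hence these averages tend to $\int F$ as $\nu\to\infty$.

Integrate against $\varphi\in L^1$ and let $\tau\to0$, using the continuity of translations in $L^1$. It follows that $g^\nu\Gamma$ generates Haar measure, and we take $H=G$. ■

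The components of $\varepsilon$ need not depend on the right variables. We now correct this, for countably many nilorbits at once.

**LEMMA 3.** *For $l\in\mathbf N$ let $z_l^\nu=g_l^\nu\Gamma_l:W_{j(l)}\to G_l/\Gamma_l$ be a nilorbit. Suppose that $y\mapsto(z_l^\nu(P_{j(l)}y))_l$ generates $(\mu_y)$. Then there are a probability $\mu$ on $\prod_lG_l/\Gamma_l$ and polynomial maps $p_l:W_{j(l)}\to G_l$ with*
$$\mu_y=(p_l(P_{j(l)}y))_l\,\mu\qquad\text{for a.e. }y .$$

*Proof.* Write $g_l^\nu(0)=a_l^\nu\gamma_l^\nu$, with $\gamma_l^\nu\in\Gamma_l$ and $a_l^\nu$ bounded in $\nu$. Along a subsequence $a_l^\nu\to a_l$ for every $l$. Replacing $g_l^\nu$ by $(a_l^\nu)^{-1}g_l^\nu(\gamma_l^\nu)^{-1}$, and multiplying $p_l$ on the left by $a_l$ at the end, we may assume $g_l^\nu(0)=1$.

The maps $\log g_l^\nu\circ P_{j(l)}$, $\nu\in\mathbf N$, generate a Lie algebra under the pointwise bracket. It is finite dimensional by nilpotency. Its elements vanish at $0$ and factor through $P_{j(l)}$. Let $Q_l$ be the corresponding group of polynomial maps, put $Q^R=Q_1\times\dots\times Q_R$, and let $\mu_y^R$ be the marginal on the first $R$ factors.

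Apply Lemma 2 to these $R$ factors. Then $g^\nu=\varepsilon^\nu h^\nu$ with $g^\nu\in Q^R$, and $\mu_y^R=\varepsilon(y)\mu_H$. In the same way the maps $\log h^\nu$ generate a finite dimensional Lie algebra, with a group $\mathcal H$ of $H$-valued maps. Both $Q^R$ and $\mathcal H$ lie in one simply connected nilpotent Lie group of polynomial maps.

Since $\varepsilon^\nu\in Q^R\mathcal H$, (C) gives $\varepsilon=ph$ with $p\in Q^R$ and $h\in\mathcal H$. Therefore $\mu_y^R=p(y)\mu_H$. In particular each $\mu_y^R$ has a version continuous in $y$. These versions are consistent in $R$, so the $\mu_0^R$ are the marginals of a probability $\mu$.

It remains to choose $p$ consistently in $R$. The non empty set
$$S^R=\{p\in Q^R:p(y)\mu_0^R=\mu_y^R\ \text{ for all }y\}$$
is a coset of the group $T^R$ of those maps in $Q^R$ whose values fix $\mu_0^R$. These maps equal $1$ at $0$, so their values lie in the identity component of the stabilizer. Hence $\log T^R$ is a linear space.

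For fixed $R$, the projections of $T^{R'}$ to $Q^R$ decrease with $R'\ge R$, and they stabilize by dimension. The projections of $S^{R'}$ are nested cosets of these groups. They too stabilize, to a non empty set $S_\infty^R$. The projections $S_\infty^{R+1}\to S_\infty^R$ are onto, so $p_1,p_2,\dots$ can be chosen successively. ■

**THEOREM 4.** *Let the $W_j$ be non zero and meet pairwise only in $0$, and let $\rho\in Z$. There are compact metric spaces $X_j$, profiles with values in the $X_j$ which generate a constant Young measure $\mu$, and probability kernels $\kappa_j$ from $W_j\times X_j$ to $K_j$, such that*
$$\rho_y=\int\bigotimes_j\kappa_j(P_jy,z_j)\,d\mu(z)\qquad\text{for a.e. }y .$$

*Proof.* Let the profiles $u^\nu$ generate $\rho$. Consider the uniformly bounded sequences of Borel functions on $W_j$ which have a common compact support. The form $\operatorname{Lim}\int b^\nu b'^\nu$ gives, after quotient and completion, a Hilbert space $H_j$. Let $H_j^0$ be the closed span of the sequences $F(s,z^\nu(s))$, where $z^\nu$ is a nilorbit and $F$ is continuous of compact support. Let $\Pi_j$ be the projection on $H_j^0$.

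The sequences $\psi(s,u_j^\nu(s))$, with $\psi\in C_c(W_j\times K_j)$, span a separable subspace. So countably many nilorbits suffice to approximate all their projections. Collect these into maps $z_j^\nu:W_j\to X_j$, where $X_j$ is a countable product of nilmanifolds. Define a Radon measure on $W_j\times X_j\times K_j$ by
$$\int\Psi\,d\lambda_j=\operatorname{Lim}\int\Psi(s,z_j^\nu(s),u_j^\nu(s))\,ds ,\qquad\Psi\in C_c .$$
Let $\kappa_j'(s,z)$ be the conditional law of the last variable, and put $\bar\psi(s,z)=\int\psi(s,\cdot)\,d\kappa_j'(s,z)$.

The space $L^2(\lambda_j)$ embeds isometrically in $H_j$. Its subspace of functions of $(s,z)$ lies in $H_j^0$ by the Stone–Weierstrass theorem, and contains $\Pi_j\psi$ by construction. Hence $\Pi_j\psi=\bar\psi$.

Put $(\mu_y)=\operatorname{Lim}\delta_{z^\nu}$. We claim that for $\varphi\in C_c^\infty$ and $\psi_j\in C_c(W_j\times K_j)$ with $|\psi_j|\le1$,
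$$\operatorname{Lim}\int\varphi\prod_j\psi_j(P_jy,u_j^\nu(P_jy))\,dy=\iint\varphi\prod_j\bar\psi_j(P_jy,z_j)\,d\mu_y\,dy .\tag{4}$$
Fix $\delta>0$, take $c$ from Lemma 1, and let $0<\varepsilon<c$. Choose $F_j\in C_c(W_j\times X_j)$ with $|F_j|\le1$ and $\|F_j-\bar\psi_j\|_{L^2(\lambda_j)}<\varepsilon$.

The sequence $\frac12(\psi_j-F_j)$ is bounded by $1$, and its projection on $H_j^0$ has norm less than $c$. By Lemma 1, replacing the $\psi_j$ by the $F_j$ one at a time changes the left side of (4) by at most $2k\delta$. The result is $\iint\varphi\prod F_j\,d\mu_y\,dy$.

The image of $|\varphi|\,d\mu_y\,dy$ under $(y,z)\mapsto(P_jy,z_j)$ is bounded by a fixed multiple of the marginal of $\lambda_j$, because the corresponding bound holds for each $\nu$. So replacing the $F_j$ by the $\bar\psi_j$ costs $O(\varepsilon)$. Letting $\varepsilon\to0$ and then $\delta\to0$ proves (4).

Thus $\rho_y=\int\bigotimes_j\kappa_j'(P_jy,z_j)\,d\mu_y(z)$. A subsequence of $z^\nu$ generates $(\mu_y)$. By Lemma 3, $\mu_y=(p_j(P_jy))_j\,\mu$, where $p_j$ is a continuous map from $W_j$ to the product of the groups acting on $X_j$. Along this subsequence the profiles $p_j^{-1}z_j^\nu$ generate $\mu$. Take $\kappa_j(s,z)=\kappa_j'(s,p_j(s)z)$. ■

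## Non convex problems with integral constraints.

Assume (T.C.), and write $Y_E=\sum_{j\in E}Y_j$. A list $J_1,\dots,J_r$ of subsets of $\{1,\dots,k\}$, with $r\ge1$, is *admissible* if each of the sets
$$\{j:a\in A_j\}\quad(1\le a\le q),\qquad\{j:Y_j=Y'\}\quad(Y'\ne\{0\})$$
is contained in some $J_i$. A set $E$ is *free* for the list if $Y_E\cap\bigcap_iY_{J_i^c}=\{0\}$.

A *seeded profile* is a family $U$ of Borel maps $U_j:\mathbf R^r\times W_j\to K_j$ such that $U_j(\theta,s)$ does not depend on $\theta_i$ when $j\notin J_i$. It is thus a profile for an enlarged family, which again satisfies (T.C.). We denote by $\mathcal A(U)_y$ the law of $(U_j(\theta,P_jy))_j$ when $\theta$ is standard Gaussian.

Any further independent random parameter, used only by components in one $J_i$, can be encoded in $\theta_i$ by an isomorphism of measure spaces.

The following lemma takes the place of the range inclusion in [1, Lemma 5].

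**LEMMA 5.** *Assume (T.C.), fix an admissible list, and let $\rho\in Z$. There is a random seeded profile $U$ such that*
$$\mathbb E\,\mathcal A(U)=\rho,\qquad\mathcal A(U)^E=\rho^E\ \text{ almost surely, for every free }E .\tag{5}$$

*Proof.* For the list consisting of the single set $\{1,\dots,k\}$, the statement implies that
$$\text{every }\rho\in Z\text{ equals }\mathbb E\,\delta_u\text{ for some random profile }u .\tag{6}$$
We argue by induction on $k$ and, for fixed $k$, on $q$, treating all lists and all spaces $K_j$ together. The case $k=0$ is empty.

*The case $q=0$.* Components with $Y_j=\{0\}$ are constants, which converge, and we discard them. We merge the components having the same $Y_j$ into one block, and apply Theorem 4 to the blocks. Let $z^\nu$ be the profiles generating the constant measure $\mu$.

Put $D_i=Y_{J_i^c}^\perp\subset Y$. Take independent standard Gaussian vectors $y_0\in Y$ and $h_{i,a}\in D_i$, $a\in\mathbf N$, and set
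$$y_{\mathbf a}=y_0+h_{1,a_1}+\dots+h_{r,a_r},\qquad\mathbf a\in\mathbf N^r .$$
Along a subsequence the arrays $(z^\nu(y_{\mathbf a}))_{\mathbf a}$ converge in law to an array $(z_{\mathbf a})$, invariant under separate permutations. It has three properties.

(a) Each entry has law $\mu$, because $y_{\mathbf a}$ has a density.

(b) If a block contains an index $j\notin J_i$, its component of $z_{\mathbf a}$ does not depend on $a_i$, because $P_jD_i=\{0\}$.

(c) If $E$ is free, the parts of $z_{(1,\dots,1)}$ and $z_{(2,\dots,2)}$ belonging to the blocks that meet $E$ are independent.

To see (c), note that freeness means $P_E(\sum_iD_i)=Y_E$. So the pair $(P_Ey_{(1,\dots,1)},P_Ey_{(2,\dots,2)})$ has a density on $Y_E\times Y_E$. The relevant part $z_E^\nu$ is a function on $Y_E$ and generates a constant measure $\mu^E$. Hence $(z_E^\nu(s),z_E^\nu(s'))$ generates $\mu^E\otimes\mu^E$, which gives (c).

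Represent the array by (D). Put $\omega=\xi_\emptyset$ and encode $(\xi_B)_{\min B=i}$ in $\theta_i$, so that an entry is $\Phi(\omega,\theta)$. Changing $a_i$ resamples exactly the $\xi_B$ with $i\in B$. By (b), after a change on a null set, a block of $\Phi$ depends on $\theta_i$ only if all its indices lie in $J_i$.

The two entries in (c) are independent and identically distributed given $\omega$. By (c), the conditional mean of any continuous function of the $E$-part therefore has variance zero. So, for almost every $\omega$, the $E$-part of $\Phi(\omega,\cdot)$ has law $\mu^E$.

For each block, realize its kernel $\kappa(s,\cdot)$, evaluated at its component of $\Phi(\omega,\theta)$, by one more independent parameter. By admissibility this parameter can be encoded in some $\theta_i$. We obtain a seeded profile depending on $\omega$, and (5) follows from Theorem 4.

*The case $q>0$.* Write the variable as $(t,y)$, where $t$ is the $q$-th coordinate, and let $J=\{j:q\in A_j\}$. Deleting this coordinate gives a reduced family. The list is still admissible for it and has the same free sets. We give $t$ the standard Gaussian law.

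Suppose first that $J=\{1,\dots,k\}$, so that $J=J_i$ for some $i$. Let $u^\nu$ generate $\rho$. Along a subsequence $(t,\delta_{u^\nu(t,\cdot)})$ converges in law to a pair $(t,\varrho)$, where $\varrho$ lies in the set $Z$ of the reduced family. Testing on products gives
$$\mathbb E[\varrho\mid t]=\rho_{(t,\cdot)} .\tag{7}$$
By (6) for the reduced family, we can draw a profile $u$ with $\mathbb E[\delta_u\mid t,\varrho]=\varrho$. Realize the conditional law of $u$ given $t$ as a function of $(t,\theta_i)$. This is a seeded profile with $\mathcal A(U)=\rho$.

Now let $J$ be a proper subset, and write $u^\nu=(v^\nu(t,\cdot),w^\nu)$, where $v^\nu$ collects the components in $J$. Take independent copies $t_1,t_2,\dots$ of $t$. Then
$$\hat u^\nu=\big((v^\nu(t_l,\cdot))_{l\in\mathbf N},\,w^\nu\big)$$
is a random profile of the reduced family, with $K_j^{\mathbf N}$ in place of $K_j$ for $j\in J$.

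Along a subsequence $((t_l)_l,\delta_{\hat u^\nu})$ converges in law to $((t_l)_l,\hat\varrho)$. Let $\varrho_l$ be the marginal of $\hat\varrho$ on the $l$-th copy of $v$ and on $w$. The pairs $(t_l,\varrho_l)$ are independent and identically distributed, since this is so before the limit. Each of them satisfies (7).

Apply the inductive hypothesis to $\hat\varrho$, conditionally on $((t_l)_l,\hat\varrho)$. We get a random seeded profile $((U_l')_l,U'')$ of the reduced family with
$$\mathbb E[\mathcal A(U_l',U'')\mid t_l,\varrho_l]=\varrho_l,\qquad\mathcal A(U_l',U'')^E=\varrho_l^E\quad(E\text{ free}).$$

Let $Z'$ be the closure of the measures $\delta_{U'}$, in the variables $(\theta,y)$, where $U'$ ranges over the seeded profiles of the components in $J$. For $\zeta\in Z'$, let $\mathcal A(\zeta,U'')_y$ be the Gaussian average in $\theta$ of $\zeta_{(\theta,y)}\otimes\delta_{U''(\theta,y)}$. This extends the previous notation. It is affine in $\zeta$ and jointly continuous in $(\zeta,U'')$.

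The laws of $(t_l,\varrho_l,\delta_{U_l'},U'')$ are tight. Let $(t,\varrho,\zeta,U'')$ be a subsequential limit as $l\to\infty$. Then (7) holds, and
$$\mathbb E[\mathcal A(\zeta,U'')\mid t,\varrho]=\varrho,\qquad\mathcal A(\zeta,U'')^E=\varrho^E\quad(E\text{ free}).\tag{8}$$
Moreover $(t,\varrho)$ is independent of $U''$. Indeed, for bounded continuous $\alpha$, the centred variables $\alpha(t_l,\varrho_l)-\mathbb E\,\alpha(t_l,\varrho_l)$ are bounded and orthogonal, so they tend weakly to $0$ in $L^2$.

The family defining $Z'$ satisfies (T.C.) and has fewer than $k$ members. By (6) we can draw $U'$ with $\mathbb E[\delta_{U'}\mid t,\varrho,\zeta,U'']=\zeta$. Realize the conditional law of $U'$ given $(t,U'')$ as a function of $(t,U'',\theta_0)$, and encode $\theta_0$ in a $\theta_i$ with $J\subset J_i$.

For each value of $U''$ we have now defined a seeded profile $U$ of the original family, and
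$$\mathcal A(U)_{(t,\cdot)}=\mathbb E[\mathcal A(\zeta,U'')\mid t,U''] .$$
By independence, (8) and (7), the mean of the right side over $U''$ is $\rho_{(t,\cdot)}$. For free $E$ its $E$-marginal is $\mathbb E[\varrho^E\mid t,U'']=\mathbb E[\varrho^E\mid t]=\rho^E_{(t,\cdot)}$. This proves (5). ■

The parameters $\theta_i$ will be removed by a form of the theorem of Dvoretzky, Wald and Wolfowitz [8]. Unbounded functions are handled by truncation, as in [1].

**LEMMA 6.** *Let $\Psi(\theta,t,s)$ be a Borel function on $\mathbf R\times\mathbf R\times\mathbf R^e$ with values in $(\mathbf R\cup\{+\infty\})^m$. Suppose that it is integrable for the product of Gaussian measure, Lebesgue measure and a $\sigma$-finite measure $\varsigma$. Then there is a Borel $\sigma:\mathbf R\to\mathbf R$ such that $\Psi(\sigma(t),t,s)$ is integrable for $dt\,d\varsigma$ and has the same integral as $\Psi$.*

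*Proof.* Define $\Phi(\theta,t)=\int(\Psi,|\Psi|)\,d\varsigma$ on the Borel set of full measure where the last component is finite. The mean of a random vector in finite dimension lies in the convex hull of its values. By Carathéodory's theorem, for almost every $t$ the mean of $\Phi(\cdot,t)$ is therefore a convex combination $\sum_{i=0}^{m+1}\lambda_i(t)\Phi(\sigma_i(t),t)$. We may take $\lambda_i$ and $\sigma_i$ Borel.

Split $\mathbf R$, up to a null set, into countably many sets of finite measure on which all $\Phi(\sigma_i(t),t)$ are bounded. On each of them Lyapunov's theorem gives a partition such that putting $\sigma=\sigma_i$ on the $i$-th piece preserves the integral. The last component of $\Phi$ shows that the sum over all these sets converges absolutely. ■

We can now prove the existence theorem.

**THEOREM 7.** *Assume (T.C.), let $\Omega$ be measurable, and let the normal integrand $f$ satisfy (M.B.G.C.). Let $f_1,\dots,f_m$ be subordinate to $f$. Suppose that $f_l$ depends only on $y$ and on $(v_j)_{j\in E_l}$, where $C\cap W_{E_l}=\{0\}$. Then, for all $c_l\in\mathbf R$, $I_f$ attains its minimum on the set*
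$$\{x\in\mathcal N:\ I_f(x)<+\infty,\ \ I_{f_l}(x)\le c_l\ \ (1\le l\le m)\},\tag{9}$$
*provided this set is not empty.*

*Proof.* Choose unit vectors $\eta_1,\dots,\eta_r$ such that the sets $J_i=J(\eta_i)$ exhaust all $J(\eta)$, $\eta\ne0$. This list is admissible, as one sees by taking for $\eta$ a coordinate vector of $\mathbf R^q$ or a non zero vector of some $Y_j$. The coordinate vectors also show that $C=\{0\}\times\bigcap_iY_{J_i^c}$. Hence every $E_l$ is free.

Adding $\gamma$ to $f$, we may assume $f\ge a|v|$. Let $\alpha$ be the infimum and $x^\nu$ a minimizing sequence. Let $K_j$ be the one point compactification of $\mathbf R^{n_j}$. Along a subsequence, profiles representing $x^\nu$ generate some $\rho\in Z$. As $x^\nu$ is bounded in $L^1$, we have $\rho_y(\mathbf R^n)=1$ for almost every $y\in\Omega$.

Apply lower semicontinuity to $f$ and to $f_l+\varepsilon f+\gamma_\varepsilon$, extended by $0$ outside $\Omega\times\mathbf R^n$. We find that $f$ and $f_l$ are integrable for $\rho$, that $\langle f,\rho\rangle\le\alpha$, and that $\langle f_l,\rho\rangle\le c_l+\varepsilon\alpha$ for all $\varepsilon>0$. So $\langle f_l,\rho\rangle\le c_l$.

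From now on, for $y\in\Omega$, give each integrand the value $+\infty$ when one of its arguments $v_j$ is infinite. This does not change its integral for $\rho$. By Lemma 5 there is a single seeded profile $U$ with
$$\langle f,\mathcal A(U)\rangle\le\alpha,\qquad\mathcal A(U)^{E_l}=\rho^{E_l}\quad(1\le l\le m).$$
In particular $f_l$ is integrable for $\mathcal A(U)$, and $\langle f_l,\mathcal A(U)\rangle\le c_l$.

Apply Lemma 6 to $1_\Omega(y)\,(f,f_1,\dots,f_m)(y,U(\theta,y))$. Take $\theta_1$ as its first variable, $t=\langle\eta_1,y\rangle$ as its second, and all remaining variables as $s$. The substitution $\theta_1=\sigma(\langle\eta_1,y\rangle)$ preserves the $m+1$ integrals.

This substitution affects only the components $j\in J_1$, and for these $\langle\eta_1,y\rangle=\langle\eta_1,P_jy\rangle$. So we obtain a seeded profile which no longer depends on $\theta_1$. Remove $\theta_2,\dots,\theta_r$ in the same way.

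The resulting profile $x$ has $I_f(x)\le\alpha$ and $I_{f_l}(x)\le c_l$. It is finite almost everywhere on $\Omega$, and we replace its infinite values by $0$. Since $f\ge a|v|$, it belongs to $\mathcal N$. ■

The hypothesis on the core cannot be weakened, whatever the family.

**THEOREM 8.** *Let $W_1,\dots,W_k$ be arbitrary, let $\Omega$ be bounded, open and non empty, and suppose $C\cap W_E\ne\{0\}$. If the $n_j$ are large enough, there are a finite Carathéodory integrand $f$ of quadratic growth and subordinate integrands $f_l$, depending only on $y$ and $(v_j)_{j\in E}$, such that (9), with all $c_l=0$, is not empty and contains no minimizer.*

*If $E$ is a singleton, there is also such an $f$ for which (1) has no solution.*

*Proof.* Let $J_1,\dots,J_r$ list all the sets $J(\eta)$, $\eta\ne0$, and take $0\ne\xi\in C\cap W_E$. There are non empty sets $E_0\subset E$ and $E_i\subset J_i^c$, $1\le i\le r$, such that
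$$\xi=\sum_{j\in E_i}\xi_{ij},\qquad0\ne\xi_{ij}\in W_j\qquad(0\le i\le r).$$
For each pair $(i,j)$ reserve a complex coordinate $v_{ij}$ in $\mathbf R^{n_j}$. Reserve also a vector $e\in\mathbf C^M$ in one component belonging to $E$; the number $M$ is fixed below. Put
$$w_i(v)=\prod_{j\in E_i}\frac{v_{ij}}{\max(1,|v_{ij}|)},\qquad f_0(v)=\sum_{i,j}(|v_{ij}|-1)^2+\sum_{i=1}^r|w_i(v)-w_0(v)|^2+|v'|^2,$$
where $v'$ collects the unreserved coordinates. For every real $\lambda$, the waves $v_{ij}=\exp(\mathrm i\lambda\langle\xi_{ij},y\rangle)$, with $v'=0$, give $f_0=0$ and $w_0=\exp(\mathrm i\lambda\langle\xi,y\rangle)$.

*Step 1.* Fix a ball $B\subset\Omega$ and put $D=\prod_{i=1}^r|E_i|$. Let $x\in\mathcal N$ have $I_{f_0}(x)=0$. We claim that $w=w_0(x)$ equals $\exp(\mathrm ip)$ on $B$, with $p$ a real polynomial of degree less than $D$.

For each $i$, $w$ is a product of unimodular functions of $P_jy$, $j\in E_i$. Write $\Delta_hw=w(\cdot+h)/w$. Then $w$ is reduced to $1$ by any composition of small differences which, for some $i$, contains a difference along $W_j^\perp$ for every $j\in E_i$.

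For $\pi\in E_1\times\dots\times E_r$ we have $\bigcap_iW_{\pi_i}=\{0\}$. Indeed, a non zero $\eta$ in this intersection would have $J(\eta)=J_i$ for some $i$, and then $\pi_i\in J_i$. Thus $\sum_iW_{\pi_i}^\perp=\mathbf R^d$.

Take $D$ small increments $h_\pi$, and split each as $\sum_ih_{\pi,i}$ with small $h_{\pi,i}\in W_{\pi_i}^\perp$. The iterated difference $(\prod_\pi\Delta_{h_\pi})w$ is a product of translates of terms $(\prod_\pi\Delta_{h_{\pi,i(\pi)}})w$, one for each map $\pi\mapsto i(\pi)$.

For each such map there is an $i$ with $\{\pi_i:i(\pi)=i\}=E_i$. Otherwise choose a missing element $\pi_i^*$ for every $i$; the index $i(\pi^*)$ gives a contradiction. Hence every term equals $1$, and all small differences of $w$ of order $D$ are locally trivial.

This identity expresses $w(y)$ as a product of the values $w(y+\omega\cdot h)^{\pm1}$, $\omega\in\{0,1\}^D\setminus\{0\}$. Average over small $h$. By the continuity of translations in $L^1$, $w$ has a continuous version. A continuous argument of $w$ on $B$ then has vanishing small differences of order $D$, so it is a polynomial of degree less than $D$. This proves the claim. Since $w$ is a function of $P_Ey$, so is $p$.

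*Step 2.* Let $\mathcal Q$ be the space of real polynomials on $W_E$ of degree less than $D$, and take $2M>\dim\mathcal Q$. We construct a bounded Borel $b:W_E\to\mathbf C^M$, vanishing outside $P_EB$, such that
$$\int_\Omega b(P_Ey)\exp(\mathrm ip(P_Ey))\,dy\ne0\qquad\text{for all }p\in\mathcal Q .\tag{10}$$
Enumerate the indicators $\varphi_l$ of the dyadic cubes contained in $P_EB$. Let $a_l(p)$ be the integral in (10) with $\varphi_l$ in place of $b$. The $a_l$ are smooth, with values and derivatives bounded uniformly in $l$, and they have no common zero.

Choose independent vectors $b_l$, uniformly distributed in the balls of radius $2^{-l}$ of $\mathbf C^M$, and put $b=\sum b_l\varphi_l$. On the open set $\{a_l\ne0\}$, failure of (10) places $b_l$ in the image of a $C^1$ map determined by the other vectors. This image is null, since $\dim\mathcal Q<2M$. So (10) holds almost surely.

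*Step 3.* Take $f=f_0+|e|^2$ and impose
$$\int_\Omega\big(e-b(P_Ey)\,w_0(x)\big)\,dy=0 .$$
This amounts to $4M$ subordinate inequalities. The waves satisfy it with a constant $e$, which tends to $0$ as $\lambda\to\infty$ by the Riemann–Lebesgue lemma. So the infimum is $0$. A minimizer would have $e=0$ and $I_{f_0}=0$, contrary to Step 1 and (10).

If $E=\{j\}$, take instead $f=f_0+|e-b(P_jy)w_0|^2$. The waves, completed by $e=b(P_jy)w_0$, belong to $\mathcal N$ and have cost $0$. They are uniformly bounded and their means tend to $0$. Subtracting these means shows that the infimum on $\mathcal N_0$ is $0$. A minimizer would satisfy $0=\int e=\int b(P_jy)\,w\,dy$, again contrary to (10). ■

**THEOREM 9.** *Assume (T.C.), and let $\Omega$ be bounded, open and non empty.*

*(i) $I_f$ attains its infimum on $\mathcal N_0$, for all $n_1,\dots,n_k$ and all normal $f$ satisfying (B.G.C.), if and only if $C\cap W_j=\{0\}$ for every $j$.*

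*(ii) $I_f$ attains its infimum on every non empty set (9), for all $n_1,\dots,n_k$, all normal $f$ satisfying (M.B.G.C.) and all subordinate $f_1,\dots,f_m$, if and only if $C=\{0\}$. The same holds with (B.G.C.) in place of (M.B.G.C.).*

*In both statements sufficiency holds for every measurable $\Omega$, and necessity holds without (T.C.).*

*Proof.* The condition $\int x=0$ is a finite system of linear inequalities, each involving one component. Sufficiency therefore follows from Theorem 7; in (i) there is nothing to prove if $I_f\equiv+\infty$ on $\mathcal N_0$. Necessity follows from Theorem 8, whose integrands satisfy (B.G.C.). ■

Three examples illustrate the criterion. Consider first
$$x=\big(u_1(t_1,y_1),\ u_2(t_2,y_2),\ u_3(t_1,t_2,y_1+y_2)\big).$$
The components resonate and no variable is common to all three. Yet $C=\{0\}$, so both (i) and (ii) give existence. If the variable $t_2$ is deleted, then $C=W_2$ and (1) can fail to have a solution.

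Consider next
$$x=\big(u_1(t_1,y_1),\ u_2(t_1,y_2),\ u_3(t_2,y_3),\ u_4(t_2,y_1+y_2+y_3)\big).$$
The core is the line of the form $y_1+y_2$, which lies in no $W_j$. So (1) is always solvable under (B.G.C.), while constraints coupling $u_1$ and $u_2$ can destroy existence. The two criteria are therefore different.

Finally, on the unit square let $x=(u_1(y_1),u_2(y_2))$ and
$$f(y,v)=(v_1^2-1)^2+(v_2^2-1)^2+\big(v_1v_2-\operatorname{sign}(y_1-y_2)\big)^2 .$$
Here $C=\{0\}$, so the minimum on $\mathcal N_0$ is attained. It is positive, because $\operatorname{sign}(y_1-y_2)$ is not a product $u_1(y_1)u_2(y_2)$. But $I_{f^{**}}(0)=0$. Thus the range inclusion of [1, Lemma 5] fails on this space, although the existence theorem holds.

## Some final considerations.

For $k=1$, Theorem 7 is classical. It belongs to the theory of Aumann and Perles [9], Olech [10], and Berliocchi and Lasry [11], and we claim no novelty for dropping the finiteness of $f^{**}$.

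Other works weaken the growth condition [12], [13], add a concave dependence on the state [14], or admit infinitely many constraints under which Lyapunov's theorem persists [15], [16]. Our results do not contain these. Their arguments rely on the equivalence of the original and the convexified problem, which fails in our last example.

Minimization on $\mathcal N$ without constraints is a static team problem. The existence theorems of [17], [18] for general costs use a joint density of the observations, possibly conditional on shared information. There is no such density for $y_1,y_2,y_1+y_2$. For linearly independent $W_j$, constraints can be handled by the purification of [8] alone. We know of no earlier criterion for the constrained problem on the spaces considered here.

Several ideas in the proofs come from elsewhere.

- Resonances of three oscillating waves were analysed in [19], [20].
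- The splitting used in Theorem 4 follows the regularity method of [21], [22], and Step 1 of Lemma 1 is the usual generalized von Neumann argument.
- Passing to a limit through sampled exchangeable arrays is a standard device in the theory of graph and hypergraph limits.
- Step 1 of Theorem 8 is the algebraic concatenation argument of [23].

Condition (T.C.) is needed only for Lemma 5. We have not been able to decide whether the two criteria of Theorem 9 remain sufficient for every family of subspaces.
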